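# The Resolution Limit of Quantile Association Tests Conditioning on Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Li test conditional independence with a $D\times D$ table whose boundaries are regression quantiles. We determine how fine the table can be before no test can detect the association in it. We assume $d$ continuous covariates, quantiles linear at every level, conditional densities bounded above and below on their supports, and a bounded copula density that is free of the covariates and mostly visible in the table. With known quantiles, $n$ observations suffice up to $D\asymp n$. With unknown coefficients, we prove that the limit is $n^{5/6}$ for $d=1$ and $n^{3/4}$ for every fixed $d\ge4$. In both cases we find the minimax separation up to constants, at every test level between $e^{-D^2}$ and $1/10$. For $d=2,3$ our bounds match when $D\le n^{2/3}$, and they place the limit between $n^{3/4}$ and $n^{11/14}$. The bounds extend to false discovery rate control in networks.

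## 1. Introduction

A common way to test conditional independence is to convert each outcome into an estimated conditional rank and then test the ranks for independence. See, for example, Bergsma (2011) and Petersen and Hansen (2021). Xie and Li (2018) developed this idea for gene co-expression networks. They cut each outcome at $D-1$ regression quantiles and compute a chi-square type statistic, called SQUAC, from each $D\times D$ table. Their theory allows $D$ to grow more slowly than $(\log n)^{1/2}$. They observe that a larger $D$ reveals more local association, and leave its choice open. We ask how far $D$ can be increased by any method.

If the conditional quantiles are known, the answer is classical. A table with chi-square divergence $\varepsilon^2$ is detectable when $\varepsilon^2\gtrsim D/n$ (Ingster and Suslina, 2003; Paninski, 2008; see Diakonikolas et al., 2021, for small error probabilities). If the conditional laws are unrestricted, nothing is detectable (Shah and Peters, 2020). Between these extremes, minimax rates are known for discrete covariates (Canonne et al., 2018) and for laws that vary smoothly with a covariate (Neykov et al., 2021). When the margins follow a regression model, the results we know give conditions under which estimating them costs nothing asymptotically (Gijbels et al., 2015; Petersen and Hansen, 2021). We are not aware of a lower bound in the linear quantile model that exceeds the one for known quantiles.

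We show that adjusting for covariates costs only a constant factor when $D\lesssim\sqrt n$, and a power of $D/\sqrt n$ beyond that point. Under the conditions of Section 3, at a fixed level, the results are as follows.

| Setting | Smallest detectable $\varepsilon$ (capped at a constant) | Largest useful $D$ |
|---|---|---|
| Known quantiles | $(D/n)^{1/2}$ | $n$ |
| $d=1$ | $(D/n)^{1/2}+D^{3/4}n^{-5/8}$ | $n^{5/6}$ |
| $d=2,3$ | $(D/n)^{1/2}+Dn^{-3/4}$, proved sharp for $D\le n^{2/3}$ | between $n^{3/4}$ and $n^{11/14}$ |
| $d\ge4$ | $(D/n)^{1/2}+Dn^{-3/4}$ | $n^{3/4}$ |

The loss is caused by slopes of size $O(n^{-1/2})$. It also stops growing with the number of covariates, so the exponent suffers no curse of dimensionality.

Section 2 describes the least favorable distributions and a test. Section 3 states the bounds. Section 4 treats networks, and models that are linear only at the levels of the table. Section 5 lists what remains open. The proofs are in the appendices.

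## 2. Method

The number $d\ge1$ of covariates and a constant $C_0\ge2$ are fixed. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(d,C_0)$ unless we say otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\bar x=(1,x^\top)^\top$.

### 2.1. Population Quantile Tables

We observe $n$ independent copies of $(X,Y_1,Y_2)$, where $X\in[-1,1]^d$ and
$$Y_i=\bar X^\top\beta_i(U_i),\qquad i=1,2.\tag{1}$$
The pair $(U_1,U_2)$ is independent of $X$, has uniform margins, and has density $1+g$ on $[0,1]^2$. Let $\mathcal B$ be the set of $\beta:[0,1]\to\mathbb R^{d+1}$ with $|\beta(0)|\le C_0$ and
$$C_0^{-1}(\tau'-\tau)\le\bar x^\top\{\beta(\tau')-\beta(\tau)\}\le C_0(\tau'-\tau)\qquad(\tau<\tau',\ x\in[-1,1]^d).$$
Its elements are uniformly bounded and uniformly Lipschitz. For $\beta_1,\beta_2\in\mathcal B$, conditional independence of $Y_1$ and $Y_2$ given $X$ means $g=0$.

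Cut both outcomes at their conditional quantiles of levels $s/D$, and let $\pi_{st}$ be the cell probabilities. The cell associations of Xie and Li are $\gamma_{st}=D(\pi_{st}-D^{-2})$. If $\Pi g$ is obtained by averaging $g$ over each of the $D^2$ squares, then
$$\|\Pi g\|^2=\sum_{s,t}\gamma_{st}^2 .$$
This is the population version of the SQUAC statistic divided by $n$.

### 2.2. Least Favorable Distributions

Let $X$ have independent coordinates with density $p_0(x)=(1-|x|)_+$. An outcome is given the quantile function $\tau+x^\top b(\tau)$, where $x$ now denotes a block of $k\in\{1,2\}$ coordinates. The slope is the random path
$$b(\tau)=\frac{a}{D}\sum_{m=0}^{M}2^{Hm}\sum_j\theta_{mj}\,\phi(2^{-m}T\tau-j),\qquad \phi(z)=(1-z^2)_+^3.\tag{2}$$
The $\theta_{mj}$ are independent and uniform on $[-1,1]^k$. The integer $j$ ranges over the bumps supported in $[0,1]$, and $a$ is a small constant. The parameters $H$, $T$ and $N=2^M$ are chosen in Appendix A. If $d\ge2$, the two outcomes use independent paths and disjoint blocks. If $d=1$, the second outcome has slope zero.

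Under the null, $g=0$. Under the alternative we use the random signs of Ingster and Paninski:
$$g_\xi(u,v)=\varepsilon_0\sum_{s,t\in\mathcal I}\xi_{st}\psi_s(u)\psi_t(v),\qquad\psi_s(u)=\psi(Du/2-s).\tag{3}$$
Here $\psi=1_{[0,1/2)}-1_{[1/2,1)}$, and the $\xi_{st}$ are independent fair signs. The set $\mathcal I$ consists of the integers $s$ with $I_s=[2s/D,2(s+1)/D]\subset[1/3,2/3]$.

### 2.3. A Test Based on a List of Fits

A single quantile fit has error of order $n^{-1/2}$, which may span many cells. The following test tries a list of fits, one of which is likely to be much more accurate. Its tuning parameters $r,B,D',t$ are set in Appendix A.

**Algorithm 1.** Split the data into three equal parts.

1. From the first part, build for each outcome the list of Lemma 4, with accuracy $C/r$. Carry out Steps 2–4 for each pair $(\tilde\beta_1,\tilde\beta_2)$ from the two lists.
2. Extend $\tilde\beta_i$ continuously to $\mathbb R$, with derivative $(1,0,\dots,0)^\top$ outside $[0,1]$. Solve $Y_i=\bar X^\top\tilde\beta_i(\tilde U_i)$ and define the label $\ell_i=\lceil D'\tilde U_i\rceil$. From the second part, estimate the conditional law $p_i(\cdot\mid x)$ of $\ell_i$ by $\hat p_i$, as in Lemma 5.
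3. Give each observation in the third part the sign $+1$. Independently for $i=1,2$, with probability $1/2$, replace $\ell_i$ by a draw from $\hat p_i(\cdot\mid X)$ and reverse the sign.
4. Cut the range of the first covariate into $B$ equal bins. The *cell* of an observation is the triple formed by its bin and its two labels. Apply the test of Lemma 6 to the signed cells.

Reject if some pair of fits rejects.

## 3. Minimax Properties

We use the following conditions.

C1. $X$ has a density on $[-1,1]^d$ bounded by $C_0$.

C2. Model (1) holds with $\beta_1,\beta_2\in\mathcal B$ and $1+g\le C_0$.

C3. The level satisfies $\alpha\le1/10$ and $L:=\log(1/\alpha)\le D^2$.

Condition C2 imposes no smoothness on the conditional densities. Condition C3 admits the small levels needed in multiple testing.

Let $\mathcal P_0$ consist of the laws satisfying C1–C2 with $g=0$. Let $\mathcal P_1(D,\varepsilon)$ consist of the laws satisfying C1–C2 with
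$$\|\Pi g\|\ge\varepsilon,\qquad\|g-\Pi g\|\le\tfrac12\|\Pi g\|.$$
The second inequality says that the table carries at least 80% of $\|g\|^2$. Put $K=D/\sqrt n$ and
$$S^+=\begin{cases}L+K\sqrt L,&d=1,\\ L+K^2,&d\ge2,\end{cases}\qquad S^-=\begin{cases}L+\min\{K^2,(nK^4)^{1/5}\},&d=2,3,\\ S^+,&\text{otherwise.}\end{cases}$$
Finally let $\rho^\pm=(D^2S^\pm/n^2)^{1/4}$. Then $\rho^-=\rho^+$ unless $d\in\{2,3\}$ and $D>n^{2/3}$.

**Theorem 1.** *For each $\eta>0$ there is $c_\eta>0$ with the following property. Under C3, every test of level $\alpha$ on $\mathcal P_0$ has power at most*
$$\alpha+\{\alpha(\alpha^{-\eta}-1)\}^{1/2}$$
*against some law in $\mathcal P_1(D,c_\eta(1\wedge\rho^-))$. For $\eta=1/4$, this bound is below $1/2$.*

**Theorem 2.** *Under C3, there is a test of level $\alpha$ on $\mathcal P_0$ whose power is at least $0.9$ throughout $\mathcal P_1(D,C\rho^+)$.*

Solving $\rho^\pm\asymp1$ gives the resolution limit.

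**Corollary 1.** *Fix $\alpha$ and a sufficiently small $\varepsilon>0$, and assume C3. Let $\kappa=5/6$ for $d=1$ and $\kappa=3/4$ for $d\ge2$. Power $0.9$ throughout $\mathcal P_1(D,\varepsilon)$ is attainable if $D\le c_{\alpha,\varepsilon}n^\kappa$. Power $1/2$ throughout this class is unattainable if $D\ge n^\kappa$ and $d\notin\{2,3\}$, or if $D\ge n^{11/14}$ and $d\in\{2,3\}$.*

**Corollary 2.** *Fix $\alpha\le1/10$ and $0<\sigma\le1$. Under C1–C2, suppose that $g$ is $\sigma$-Hölder with constant $C_0$. As $n\to\infty$, the minimax separation in $\|g\|$ is of order*

- *$n^{-\sigma/(2\sigma+1)}$ if $\sigma\ge1/2$;*
- *$n^{-5\sigma/(8\sigma+6)}$ if $\sigma<1/2$ and $d=1$;*
- *$n^{-3\sigma/(4\sigma+4)}$ if $\sigma<1/2$ and $d\ge4$, or if $1/8\le\sigma<1/2$ and $d\in\{2,3\}$.*

In the proof of Theorem 1, the association is hidden along the unknown path (2). The second moment of the likelihood ratio is governed by the time that two such paths spend within distance $1/D$ of each other. This reduction to path intersections, and the use of multiscale paths that are hard to predict, follow Arias-Castro et al. (2008).

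Our problem has an additional difficulty: the path is also present under the null, and the margins partly reveal it. We split the data exactly into one sample that carries the margins and another that carries the association. We then bound the intersections of the true path with a draw from its posterior.

## 4. Extensions to Networks and to a Weaker Model

Suppose there are $p\ge3$ outcomes, and each pair satisfies C1–C2. An edge is a conditionally dependent pair.

**Corollary 3.** *Define $\rho^\pm$ with $L=3\log p$, and assume $L\le D^2$.*

*(a) Some procedure has false discovery rate at most $1/p$ and finds any given edge in $\mathcal P_1(D,C\rho^+)$ with probability at least $0.9$.*

*(b) Suppose a procedure has false discovery rate at most $q$ throughout the model. Then there is a network with one edge, belonging to $\mathcal P_1(D,c(1\wedge\rho^-))$, in which it makes a discovery with probability at most $q+2p^{-1/4}$.*

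For a given $D$, Xie and Li assume linearity only at the $D-1$ levels of the table. Theorem 1 applies to that larger model. Theorem 2 does not, as the next result shows. Its proof adapts the hardness argument of Shah and Peters (2020).

**Proposition 1.** *Let $D\ge30$. Suppose a test has level $\alpha$ for all conditionally independent laws that satisfy C1, have conditional densities between $1/2$ and $2$ on $[0,1]$, and have linear quantiles at the levels $s/D$. Then its power against some law in $\mathcal P_1(D,1/16)$ is at most $\alpha+C\sqrt n/D$.*

## 5. Discussion

The logarithmic restriction on $D$ in Xie and Li (2018) is far from the information limit. However, a resolution finer than $n^{-1/2}$ requires assumptions beyond linearity at the levels of the table, and even in model (1) the rate for known quantiles is lost.

Two questions remain open. First, our bounds do not match for $d=2,3$ and $D>n^{2/3}$. There the rough density created by (2) starts to reveal the slope, and we do not know whether a test can exploit this. Second, Algorithm 1 uses exhaustive search. We do not claim that SQUAC, or any polynomial-time test, attains $\rho^+$.

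## Appendix A. Proofs of the Theorems

We first state six lemmas, which are proved in Appendix B. For Lemmas 1–3, let $H\in\{1/2,4/5\}$ and assume
$$1\le N\le T/12,\qquad D\le n,\qquad TN^{2H-1}\lesssim K^2,\qquad T^3N^{2H+1}\lesssim nK^4.\tag{A.1}$$
Then $T\lesssim K^2\le D$. Summing geometric series in (2), with $a$ small, gives
$$\|b\|_\infty\lesssim N^H/D\lesssim n^{-1/2},\qquad\|\dot b\|_\infty\le CaT/D\le1/20,\qquad\|\ddot b\|_\infty\lesssim T^2/D.$$
Also $b(0)=b(1)=0$. Hence the resulting coefficient functions lie in $\mathcal B$.

Write $F_i(y\mid x)$ and $f_i(y\mid x)$ for the conditional distribution function and density of $Y_i$. We have $0.9\le f_i\le1.1$ on $[0,1]$. Let $\theta$ collect the coefficients of both paths. Then
$$h_\theta=2f_1f_2-1\ge1/2$$
is a probability density with respect to $\nu=P_X\otimes\mathrm{Leb}([0,1]^2)$. Let $W$ be a sample of size $n$ from $h_\theta$.

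For a second parameter $\theta^*$, with starred slopes and densities, define
$$A_i(s,s')=\mathsf E_X\int f_i\psi_s(F_i)\,f_i^*\psi_{s'}(F_i^*)\,dy,\qquad R_i=\int_{1/3}^{2/3}w\big(D\{b_i(\tau)-b_i^*(\tau)\}\big)\,d\tau,$$
where $s,s'\in\mathcal I$ and $w(z)=(1+|z|)^{-3}$.

**Lemma 1.** *$\|A_i\|_{\rm op}\lesssim1/D$ and $\|A_i\|_F^2\lesssim R_i/D$.*

**Lemma 2.** *Fix all coefficients except $\ell$ of the vectors $\theta_{mj}$ of one path. With the supremum taken over these vectors, $\int\sup_\theta h_\theta^{\otimes n}\,d\nu^{\otimes n}\le C^\ell$.*

**Lemma 3.** *Let $b_i$ follow (2), and let $\theta^*$ be any randomized function of $W$ with values in the parameter set. If $0<\lambda\le1$, $\mu>0$ and $\lambda(\mu^{H-1}+N^{-Hk}/\mu)\le c$, then $\mathsf E\,e^{\lambda TR_i}\le2e^{\mu T}$.*

**Lemma 4.** *Assume C1–C2, $n\ge C$ and $1\le r\le n^{6/7}$. From $n$ observations one can construct a list of at most $\exp\{C(1+r^2/n)\}$ elements of $\mathcal B$. With probability at least $0.98$, it contains some $\tilde\beta$ with $\|\tilde\beta-\beta_i\|_\infty\le C/r$.*

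**Lemma 5.** *Assume C2. Fix $\tilde\beta_i\in\mathcal B$, $D'\asymp D\le n$ and $t\ge1$. From $n$ observations one can construct $\hat p_i\lesssim1/D$ such that, with probability at least $1-e^{-t}$,*
$$e_i(x):=D\sum_\ell(\hat p_i-p_i)^2(\ell\mid x)\quad\text{satisfies}\quad\mathsf E_X\,e_i(X)\lesssim(D/n)^{2/3}+t/n.$$

**Lemma 6.** *Observe $n$ independent copies of a sign and a cell $\omega$. Suppose there are $J$ cells, each of probability $\lesssim1/J$. Put $\mu(\omega)=\mathsf E[\mathrm{sign}\cdot1\{\mathrm{cell}=\omega\}]$, and let $1\le t\lesssim J\wedge(n^2/J)$. For each $C'$ there are a constant $C''$ and a test whose rejection probability is*

- *at most $e^{-t}$ if $J|\mu|^2\le C'\sqrt{Jt}/n$;*
- *at least $1-e^{-t}-e^{-cn}$ if $J|\mu|^2\ge C''\sqrt{Jt}/n$.*

*Proof of Theorem 1.* Put $S=S^-\wedge(n/K^2)$ and $\varepsilon_0^4=c_0D^2S/n^2$, with $c_0$ small. Then $\varepsilon_0=c_0^{1/4}(1\wedge\rho^-)$ and $S\le2D^2$. We construct mixtures over $\mathcal P_0$ and over $\mathcal P_1(D,\varepsilon_0/4)$ whose chi-square divergence satisfies
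$$1+\chi^2\le e^{\eta L}.\tag{A.2}$$
This suffices, because Cauchy–Schwarz bounds the average power by $\alpha+(\alpha\chi^2)^{1/2}$.

*Step 1: parameters.* First suppose $S>144L$. Then $S\le2(S^--L)$ and $48\le D\le n$. Choose the parameters as follows, rounding $N$ down to a power of two.

| | $k$ | $H$ | $N$ | $T$ |
|---|---|---|---|---|
| $d=1$ | 1 | $4/5$ | $(S/L)^{5/4}$ | $12LN$ |
| $d=2,3$ | 1 | $1/2$ | $S/12$ | $S$ |
| $d\ge4$ | 2 | $1/2$ | $\sqrt S$ | $S$ |

We check the last two conditions of (A.1), using $S\le n/K^2$.

- For $d=1$, we have $TN^{2H-1}\asymp S^2/L\lesssim K^2$ and $T^3N^{2H+1}\asymp S^7/L^4\lesssim SK^6\le nK^4$.
- For $d=2,3$, we have $T\lesssim K^2$ and $T^3N^2\asymp S^5\lesssim nK^4$.
- For $d\ge4$, we have $T\lesssim K^2$ and $T^3N^2\asymp S^4\lesssim SK^6\le nK^4$.

The intervals $I_s$, $s\in\mathcal I$, have total length at least $1/4$. Thus $g_\xi=\Pi g_\xi$ and $\|g_\xi\|\ge\varepsilon_0/4$.

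*Step 2: separating the margins from the association.* Let $G=f_1f_2\,g_\xi(F_1,F_2)$ under the alternative and $G=0$ under the null. The density of one observation is
$$f_1f_2+G=\tfrac12h_\theta+\tfrac12(1+2G).$$
Both $h_\theta$ and $1+2G$ are probability densities. Give the statistician $W$, together with a sample $V$ of size $n$ from $1+2G$, independent of $W$ given $(\theta,\xi)$. The original data can be simulated from $(W,V)$ by coin tosses. It is therefore enough to prove (A.2) for $(W,V)$.

The law of $W$ is the same in both mixtures. Under the null, $V\sim\nu^{\otimes n}$ independently of $W$. The likelihood ratio is thus the average of $\prod_{l\le n}\{1+2G(V_l)\}$ over $\xi$ and over the posterior of $\theta$ given $W$. Consequently
$$1+\chi^2=\mathsf E\,(1+4\langle G,G^*\rangle_\nu)^n\le\mathsf E\exp(4n\langle G,G^*\rangle_\nu).$$
Here $(\theta,W)$ has its original law, $\theta^*$ is a fresh posterior draw, and $\xi,\xi^*$ are independent of these and of each other.

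The two outcomes use independent blocks of covariates. Hence $4n\langle G,G^*\rangle_\nu=\xi^\top\Gamma\xi^*$, where $\Gamma=4n\varepsilon_0^2A_1\otimes A_2$. By Lemma 1,
$$\|\Gamma\|_{\rm op}^2\le Cc_0S/D^2\le1/2,\qquad\|\Gamma\|_F^2\le Cc_0SR_1R_2.$$
Since $\cosh z\le e^{z^2/2}$, we may replace first $\xi$ and then $\xi^*$ by standard Gaussian vectors. This gives
$$\mathsf E_{\xi,\xi^*}e^{\xi^\top\Gamma\xi^*}\le\det(I-\Gamma^\top\Gamma)^{-1/2}\le e^{\|\Gamma\|_F^2},$$
and so
$$1+\chi^2\le\mathsf E\exp(Cc_0SR_1R_2).\tag{A.3}$$

*Step 3: intersections.* We claim that $\mathsf E\exp(cSR_1R_2)\le e^{CL}$.

For $d=1$, apply Lemma 3 with $\mu=1/N$ and $\lambda=cN^{H-1}$. Then $\mu T=12L$ and $\lambda T\asymp S$. Since $R_2\le1$, the claim follows.

For $d\ge2$, we have $N^{-Hk}\asymp T^{-1/2}$. Apply Lemma 3 with $\lambda=z/\sqrt T$ and $\mu=C(z^2+z)/T$ to get
$$\mathsf E\exp(z\sqrt TR_i)\le2e^{C(z^2+z)}\qquad(0<z\le\sqrt T).$$
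For larger $z$ the same bound holds because $R_i\le1$. Thus $\sqrt TR_i$ is sub-Gaussian, and $\mathsf E\exp(cTR_i^2)\le C$. The claim follows from $T=S$, the inequality $2R_1R_2\le R_1^2+R_2^2$, and Cauchy–Schwarz.

By Jensen's inequality, the right side of (A.3) is now at most $e^{Cc_0L}$. This proves (A.2) for small $c_0$.

*Step 4: the case $S\le144L$.* Take both slopes to be zero, and let $\mathcal I$ contain every $s$ with $I_s\subset[0,1]$. Then $A_i=(2/D)I$, and Step 2 gives $1+\chi^2\le e^{Cc_0S}\le e^{\eta L}$. □

*Proof of Theorem 2.* We may assume that there are $3n$ observations, since this changes $\rho^+$ by a bounded factor. Because $\|g\|^2\le C_0$, the alternative is empty when $C\rho^+>\sqrt{C_0}$. So we may also assume that $\rho^+$ is below any prescribed constant. Then $n$ is large and $D\le n^{5/6}$.

In Algorithm 1, take $B=\lceil K/\sqrt L\rceil$ if $d=1$, and $B=1$ otherwise. Put $r=C_1D/B$ and $D'=\lceil C_1D\rceil$, where $C_1$ is fixed below. Lemma 4 gives at most $e^{t_0}$ pairs of fits, with $t_0=C(1+r^2/n)$. Set $t=L+t_0+5$.

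For each pair there are $J\asymp BD^2$ cells. By C1–C2, each has probability $\lesssim1/J$. Also $Bt\lesssim S^+$, and $S^+\lesssim D^2\wedge(n^2/D^2)$. Therefore
$$\sqrt{Jt}/n\lesssim(\rho^+)^2,\qquad t\lesssim J\wedge(n^2/J),\qquad t\lesssim D^2\wedge n\le D\sqrt n.\tag{A.4}$$

Condition on the first two parts of the data. Through (1), regard a cell $\omega$ as a set of points $(x,u_1,u_2)$. Expanding the four choices in Step 3 gives $4\mu=\mu_0+\mu_1$, where
$$\mu_0(\omega)=\mathsf E\Big[1_{\rm bin}(X)\prod_{i=1}^2(p_i-\hat p_i)(\ell_i\mid X)\Big],\qquad\mu_1(\omega)=\int_\omega g\,d\nu.$$

*Level.* For each bin let $z=\mathsf E[1_{\rm bin}\sqrt{e_1e_2}]$. The part of $\mu_0$ in that bin has Euclidean norm at most $z/D$. Since $e_i\lesssim1$, we have $z\lesssim1/B$. On the events of Lemma 5, we also have $\sum z\lesssim\zeta:=(D/n)^{2/3}+t/n$. Hence, by (A.4),
$$J|\mu_0|^2\lesssim B\sum z^2\lesssim\min(\zeta,B\zeta^2)\le\sqrt B\,\zeta^{3/2}\lesssim\sqrt{Jt}/n.\tag{A.5}$$
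Under the null, $\mu_1=0$. Choose $C'$ in Lemma 6 according to (A.5). Each pair then rejects with probability at most $3e^{-t}$, so the level is at most $3e^{t_0-t}\le\alpha$.

*Power.* With probability at least $0.96$, some pair satisfies $\|\tilde\beta_i-\beta_i\|_\infty\le C/r$ for both $i$. Fix such a pair and drop the index $i$.

If $\bar x^\top\beta(u)=\bar x^\top\tilde\beta(\tilde u)$, then $|u-\tilde u|\le C/r$. So $v=\beta(u)-\tilde\beta(\tilde u)$ satisfies $|v|\le C/r$ and $\bar x^\top v=0$. For another point $(x',u')$ with the same bin and label,
$$\bar x'^\top\{\beta(u)-\beta(u')\}=(\bar x'-\bar x)^\top v+\bar x'^\top\{\tilde\beta(\tilde u)-\tilde\beta(\tilde u')\}.$$
It follows that $|u-u'|\le C\{1/(Br)+1/D'\}$, with $C$ independent of $C_1$. Fix $C_1$ so that this is at most $1/(8D)$.

Any cell that meets the central $9/16$ of a square of the table now lies within that square. Therefore
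$$\|\mathsf E_\nu(g\mid\mathrm{cell})\|\ge\tfrac34\|\Pi g\|-\|g-\Pi g\|\ge\tfrac14\|\Pi g\|.$$
As $\nu(\omega)\lesssim1/J$, this gives $J|\mu_1|^2\gtrsim\|\Pi g\|^2$. If $\|\Pi g\|\ge C\rho^+$ with $C$ large, then (A.4) and (A.5) put us in the second case of Lemma 6. The power is at least $0.96-3e^{-t}-e^{-cn}\ge0.9$. □

*Proof of Corollary 2.* Choose $D$ with $D^{-\sigma}\asymp\rho^+$. This gives the stated orders, and $\rho^-\asymp\rho^+$ in each listed case. Since $\|g-\Pi g\|\lesssim D^{-\sigma}$, Theorem 2 gives the upper bound.

For the lower bound, use $\psi(z)=\sin(2\pi z)1_{[0,1]}(z)$ in (3). The proof of (A.2) needs only that $\psi$ is supported in $[0,1]$, with $|\psi|\le1$ and $\int\psi=0$. Now $\|g_\xi\|\asymp\varepsilon_0$, and the Hölder constant of $g_\xi$ is $O(\varepsilon_0D^\sigma)$. This is at most $C_0$ for small $c_0$. □

*Proof of Corollary 3.* For (a), apply Theorem 2 to each pair at level $p^{-3}$.

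For (b), form $\lfloor p/2\rfloor$ disjoint pairs, conditionally independent given $X$, with independent null priors from Theorem 1. Any remaining outcome is independent and uniform. Under this global null, a discovery has probability at most $q$.

Under the alternative, give one uniformly chosen pair the alternative prior. Under the null and given the covariates, the likelihood ratios of the pairs are independent with mean one. By (A.2) with $\eta=1/6$, their average has variance at most $p^{1/2}/\lfloor p/2\rfloor\le3p^{-1/2}$. Cauchy–Schwarz completes the proof. □

*Proof of Proposition 1.* Let $X$ be uniform. Let $E$ be the union of the intervals $[(s-\frac12)/D,(s+\frac12)/D]$ contained in $[1/3,2/3]$, and put $\varphi(u)=(-1)^{\lfloor Du\rfloor}1_E(u)$.

For the alternative, take $g=\varphi\otimes\varphi/4$. Give both outcomes the quantile function $\tau+\min(1,3\tau,3-3\tau)/(2D)$. We have $\|g\|=|E|/4$ and $\|\Pi g\|=\{|E|-1/(2D)\}/4$, where $|E|\ge1/3-2/D$. So this law belongs to $\mathcal P_1(D,1/16)$.

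The function $\varphi_1(y)=\varphi(y-1/(2D))$ integrates to zero on every $[s/D,(s+1)/D]$. Cut the covariate space into $m$ slabs of equal probability, and assign them independent fair signs $\varsigma(x)$. Given $X$, let the outcomes be independent, each with density $1+\varsigma(X)\varphi_1/2$. Their quantiles at level $s/D$ equal $s/D$, so each such law is null.

As $m\to\infty$, the probability that two observations share a slab tends to zero. The null mixture therefore converges in total variation to a sample from $1+\varphi_1\otimes\varphi_1/4$. The ratio of the alternative density to this density is $1+O(1/D)$. The Kullback–Leibler divergence between the samples is thus $O(n/D^2)$, and Pinsker's inequality applies. □

## Appendix B. Proofs of the Lemmas

*Proof of Lemma 1.* Drop the index $i$. For each $x$, the functions $f\psi_s(F)$ have disjoint supports and squared norms $O(1/D)$. The same holds for the starred functions. This gives the operator bound.

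Fix $s$ and $u_0\in I_s$, and put $\delta=b(u_0)-b^*(u_0)$. We show that
$$\sum_{s'}A(s,s')^2\lesssim D^{-2}w(D\delta).\tag{B.1}$$
Averaging over $u_0$ and summing over $s$ then proves the lemma. If $D|\delta|\le10$, (B.1) follows from the operator bound. So assume $D|\delta|>10$.

Put $\Delta=b(u)-b^*(u')$. For $u\in I_s$,
$$|\Delta-\delta|\le(4/D+|u'-u|)/20.$$
If $u=F(y\mid x)$ and $u'=F^*(y\mid x)$, then $u'-u=x^\top\Delta$. Since $|x|\le\sqrt2$, this forces $|u'-u|\le2|\delta|$. Hence only $O(D|\delta|)$ indices $s'$ contribute. On each corresponding rectangle $I_s\times I_{s'}$, we have $|\Delta-\delta|\le0.14|\delta|$.

Order the coordinates so that $|\delta_1|\ge|\delta|/\sqrt2$. Then $|\Delta_1|\ge|\delta|/2$ on these rectangles. We have $\partial_yF=f$ and $\nabla_xF=-f\,b(F)$. So, for fixed $x_2$, the map $(x_1,y)\mapsto(u,u')$ has Jacobian $ff^*|\Delta_1|$. Its inverse is determined by $x_1=(u'-u-x_2\Delta_2)/\Delta_1$. Thus
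$$A(s,s')=\iint\psi_s(u)\psi_{s'}(u')\left\{\int\frac1{|\Delta_1|}\,p_0\Big(\frac{u'-u-x_2\Delta_2}{\Delta_1}\Big)p_0(x_2)\,dx_2\right\}du\,du',$$
where $\Delta_2=0$ if $k=1$. On the rectangle, the expression in braces is Lipschitz in $u$ with constant $O(|\delta|^{-2})$. Since $\int\psi_s=0$, we get $|A(s,s')|\lesssim D^{-3}|\delta|^{-2}$. This proves (B.1). □

*Proof of Lemma 2.* The integral is that of Shtarkov (1987). We bound it by chaining, in the spirit of Cesa-Bianchi and Lugosi (2001). The input is the pair of estimates
$$\|h_\theta-h_{\theta'}\|_\infty\lesssim|\theta-\theta'|_\infty,\qquad n\|h_\theta-h_{\theta'}\|^2\lesssim|\theta-\theta'|^2.\tag{B.2}$$

To prove them, let $e$ be the function (2) with coefficients $\vartheta=\theta-\theta'$. Differentiate $f=1/\{1+x^\top\dot b(F)\}$ in the direction $\vartheta$. Since $\partial F=-f\,x^\top e(F)$,
$$|\partial f|\lesssim|\dot e(F)|+(T^2/D)|e(F)|.$$
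The right side is $\lesssim(T/D+T^2N^H/D^2)|\vartheta|_\infty$. By (A.1), $T^4N^{2H}/D^4\lesssim T/(nN)\lesssim1$. This proves the first estimate.

For the second, consider the functions $(2^{-m}T)^{1/2}\dot\phi(2^{-m}T\tau-j)$. The function $\dot\phi$ is Lipschitz, compactly supported and of integral zero. So two of these functions whose levels differ by $l$ have inner product $O(2^{-3l/2})$. Each meets $O(2^l)$ functions at that distance in level. The Gram matrix therefore has bounded absolute row sums, and
$$\|\dot e\|^2\lesssim TN^{2H-1}D^{-2}|\vartheta|^2\lesssim|\vartheta|^2/n.$$
The triangle inequality over levels gives $\|e\|^2\lesssim N^{2H+1}T^{-1}D^{-2}|\vartheta|^2$. Hence $(T^2/D)^2\|e\|^2\lesssim|\vartheta|^2/n$, by (A.1). Integrating along the segment from $\theta'$ to $\theta$ proves (B.2).

Now let $\theta$ denote the $k\ell$ free coordinates. Let $\theta^{(i)}$ be the center of the dyadic cube of side $2^{1-i}$ containing $\theta$, so that $\theta^{(0)}=0$. For each $i\ge1$ there are at most $2^{ik\ell}$ functions
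$$Z=2^i\log(h_{\theta^{(i)}}/h_{\theta^{(i-1)}}).$$
Write $\mathsf E_0$ for expectation under $h_0$. By (B.2), $|Z|\le C$ and $\|Z\|^2\lesssim\ell/n$. The mean of $Z$ under $h_{\theta^{(i-1)}}$ is nonpositive, so
$$\mathsf E_0Z\le\|h_0-h_{\theta^{(i-1)}}\|\,\|Z\|\lesssim\ell/n.$$
Thus $(\mathsf E_0e^Z)^n\le e^{C\ell}$. Write the likelihood ratio as a telescoping product over $i$, and apply Hölder's inequality with exponents $2^i$:
$$\mathsf E_0\sup_\theta\frac{h_\theta^{\otimes n}}{h_0^{\otimes n}}\le\prod_{i\ge1}(2^{ik\ell}e^{C\ell})^{2^{-i}}\le C^\ell.\qquad\square$$

*Proof of Lemma 3.* Drop the outcome index. Consider a grid of spacing $2/T$ in $[1/3,2/3]$. It has at most $T$ points $\tau_1<\tau_2<\cdots$. Put $w_t=w(D\{b(\tau_t)-b^*(\tau_t)\})$. For indices $0=t_0<t_1<\dots<t_\ell$ with gaps $q_i=t_i-t_{i-1}$, we claim that
$$\mathsf E\prod_{i=1}^\ell w_{t_i}\le\prod_{i=1}^\ell C(q_i\wedge N)^{-Hk}.\tag{B.3}$$

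Choose $m_i$ with $2^{m_i}\le q_i\wedge N<2^{m_i+1}$. Let $j_i$ be an integer nearest to $2^{-m_i}T\tau_{t_i}$. The bump $(m_i,j_i)$ exceeds $0.4$ at $\tau_{t_i}$, and its support lies within $1.5\cdot2^{m_i}/T$ of that point. It therefore occurs in (2), and it vanishes at all the earlier selected points. In particular, the $\ell$ bumps are distinct.

Condition on all other coefficients, and bound the density of $W$ by its supremum over the selected ones. By Lemma 2, the conditional expectation in (B.3) is at most $C^\ell$ times its largest value over *deterministic* paths $b^*$.

For deterministic $b^*$, integrate out the selected coefficients in the order $i=\ell,\dots,1$. The $i$th coefficient does not affect the earlier factors. It enters the argument of $w_{t_i}$ with a multiplier of at least $0.4a2^{Hm_i}$. Since $w$ is integrable on $\mathbb R^k$, its integration contributes at most $C2^{-Hkm_i}$. This proves (B.3).

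The variable $TR$ is the average of $2\sum_tw_t$ over translates of the grid. By Jensen's inequality, it suffices to bound $\mathsf E\prod_te^{2\lambda w_t}$ for each translate. Use $e^{2\lambda w_t}\le1+7\lambda w_t$, expand the product, and apply (B.3). As the gaps sum to at most $T$, the result is at most
$$e^{\mu T}\sum_{\ell\ge0}\Big\{C\lambda\sum_{q\ge1}e^{-\mu q}(q^{-H}+N^{-Hk})\Big\}^\ell.$$
The expression in braces is at most $C\lambda(\mu^{H-1}+N^{-Hk}/\mu)\le1/2$. □

*Proof of Lemma 4.* Drop the outcome index, and let $l$ index the observations. Define
$$\Psi(v,\tau)=\frac1n\sum_l\bar X_l\big(1\{Y_l\le\bar X_l^\top v\}-\tau\big),\qquad Z(\tau)=\Psi(\beta(\tau),\tau).$$
Given the covariates, the law of $Z$ is known, because the indicators in $Z$ equal $1\{U_l\le\tau\}$. This pivotal property is the one used by Parzen et al. (1994). We list the likely paths of $Z$ and invert each of them.

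*Listing the paths.* Work conditionally on the covariates, on the dyadic grid of mesh $2^{-m_1}$ with $r\le2^{m_1}<2r$. Since $Z(0)=Z(1)=0$, the grid values are determined by the midpoint displacements
$$\zeta_I=Z(\text{midpoint of }I)-\tfrac12\{Z(\inf I)+Z(\sup I)\}$$
of the dyadic intervals $I$ of length $2^{-m}$, $0\le m<m_1$. Each coordinate of $\zeta_I$ is an average of independent, centered, bounded terms, nonzero with probability at most $2^{-m}$. As $2^m\le n$, its fourth moment is $\lesssim(n2^m)^{-2}$.

Define $m_0$ by $2^{m_0}=1+r^2/n$. Round each coordinate at level $m$ to the nearest multiple of $r^{-1}(1+|m-m_0|)^{-2}$. The resulting path $\hat Z$ satisfies $|\hat Z-Z|_\infty\le2/r$ on the grid. Each integer multiplier $\iota$ at level $m$ obeys
$$\mathsf E|\iota|\lesssim\min(\sigma_m,\sigma_m^4),\qquad\sigma_m=2^{(m_0-m)/2}(1+|m-m_0|)^2.$$
Comparison with a geometric law shows that an integer variable has entropy $\lesssim(\mathsf E|\iota|)^{3/4}$. So the entropy of $\hat Z$ is at most
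$$C\sum_m2^m\min(\sigma_m^{3/4},\sigma_m^3)\le C2^{m_0}=:\mathcal H.$$
There are at most $e^{100\mathcal H}$ paths $z$ of probability at least $e^{-100\mathcal H}$. By Markov's inequality, they have total probability at least $0.99$.

For each such $z$, put in the list one $\tilde\beta\in\mathcal B$ with $|\Psi(\tilde\beta(\tau),\tau)-z(\tau)|_\infty\le2/r$ on the grid, if one exists. For $z=\hat Z$ the true $\beta$ qualifies. The selected element then satisfies, on the grid,
$$|\Psi(\tilde\beta(\tau),\tau)-\Psi(\beta(\tau),\tau)|_\infty\le4/r.\tag{B.4}$$

*Inverting.* By C1, there is $c_1>0$ with $\mathsf P(|\bar X^\top v|\ge c_1)\ge1/2$ for all unit vectors $v$. Let $s=C_2/r$, and let $\tau$ be at distance at least $C_0\sqrt{d+1}\,s$ from $\{0,1\}$. The event
$$\big\{|\bar X^\top v|\ge c_1,\ Y\text{ lies between }\bar X^\top\beta(\tau)\text{ and }\bar X^\top(\beta(\tau)+sv)\big\}$$
has probability at least $c_1s/(2C_0)\gtrsim n^{-6/7}$.

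These events lie in a class of VC dimension $V_0\lesssim1$. We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1):
$$\mathsf P\Big\{\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}>z\Big\}\le4(2n+1)^{V_0}e^{-nz^2/4}.$$
It shows that, with probability at least $0.99$, each of these events has empirical frequency at least half its probability.

The function $s\mapsto v^\top\{\Psi(\beta(\tau)+sv,\tau)-\Psi(\beta(\tau),\tau)\}$ is a sum of nondecreasing terms that vanish at $s=0$. At $s=C_2/r$ it is therefore at least $c_1^2C_2/(4C_0r)$. For large $C_2$, (B.4) forces $|\tilde\beta(\tau)-\beta(\tau)|\le C_2/r$ at the grid points considered. The Lipschitz property extends this to $[0,1]$, with a larger constant. If there are no such grid points, then $r\lesssim1$ and the bound is trivial. □

*Proof of Lemma 5.* Drop the outcome index. For $\beta\in\mathcal B$, let $p_\beta$ be the conditional law of the label. Then $p_\beta\lesssim1/D$ and $|p_\beta-p_{\beta'}|\lesssim\|\beta-\beta'\|_\infty$. Put $\delta=(D/n)^{1/3}$. The Lipschitz class $\mathcal B$ has a $(\delta/D)$-net of size $e^{CD/\delta}=e^{Cn\delta^2}$.

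Among the laws $q=p_\beta$ from this net, let $\hat p$ minimize the sample mean of
$$\Lambda_q=D\Big\{\sum_{\ell'}q(\ell'\mid X)^2-2q(\ell\mid X)\Big\}.$$
The variable $\Lambda_q-\Lambda_p$ is bounded. Its mean is $\mathcal R(q)=D\,\mathsf E\sum_{\ell'}(q-p)^2(\ell'\mid X)$, and its second moment is $\lesssim\mathcal R(q)$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-t}$, its sample mean is within $\mathcal R(q)/2+C(\delta^2+t/n)$ of $\mathcal R(q)$ for every $q$ in the net. Some $q$ in the net has $\mathcal R(q)\lesssim\delta^2$, and the lemma follows. □

*Proof of Lemma 6.* Use two subsamples with independent Poisson$(n/4)$ sizes. Accept if the sizes sum to more than $n$, which has probability at most $e^{-cn}$. It suffices to analyze the test without this truncation.

The signed counts $Z_\omega,Z'_\omega$ of the two subsamples are independent. Each is a difference of independent Poisson variables, with total rate at most $\lambda=Cn/J$ and mean $m_\omega=n\mu(\omega)/4$. Clip them to $[-\kappa,\kappa]$, where $\kappa=\lceil2\lambda\rceil$, and call the results $v_\omega,v'_\omega$. The statistic is $\Phi=\sum_\omega v_\omega v'_\omega$.

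If $m_\omega\ge0$, write $Z_\omega$ as a symmetric variable plus an independent Poisson$(m_\omega)$ variable. The derivative of $\mathsf Ev_\omega$ with respect to this Poisson mean is $\mathsf P(-\kappa\le Z_\omega<\kappa)$. By Markov's inequality, it lies in $[1/2,1]$. The case $m_\omega<0$ is symmetric. Hence $|\mathsf Ev_\omega|\asymp|m_\omega|$ and $\mathsf E\Phi\asymp n^2|\mu|^2$.

Let $e=v_\omega-\mathsf Ev_\omega$ and $e'=v'_\omega-\mathsf Ev_\omega$. Clipping is a contraction, so symmetrization gives
$$\mathsf E\exp(se)\le\mathsf E\cosh\{s(Z_\omega-Z'_\omega)\}\le\exp(2\lambda s^2)\qquad(|s|\le1).$$
Also $|e|\le2\kappa$. If $\lambda\ge1$, these two facts make $e$ sub-Gaussian with variance proxy $C\lambda$. If $\lambda<1$, then $e$ is bounded and $\mathsf Ee^2\lesssim\lambda$. In either case, for $|s|\le c/\kappa$,
$$\mathsf E\exp(see')\le\mathsf E\exp(2\lambda s^2e^2)\le\exp(C\lambda^2s^2).$$
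Now $v_\omega v'_\omega-(\mathsf Ev_\omega)^2=ee'+(e+e')\mathsf Ev_\omega$. Hölder's inequality and independence across cells give
$$\log\mathsf E\exp\{s(\Phi-\mathsf E\Phi)\}\le Cs^2(J\lambda^2+\lambda\,\mathsf E\Phi)\qquad(|s|\le c/\kappa).$$

Take $s=\pm c'\sqrt{t/J}/\lambda$ with $c'$ small. This is admissible because $\sqrt{t/J}\lesssim1\wedge\lambda$. In each direction, $\Phi$ deviates from its mean by more than $\mathsf E\Phi/2+C\lambda\sqrt{Jt}$ with probability at most $e^{-t}$. Since $\lambda\sqrt{Jt}\asymp(n^2/J)\sqrt{Jt}/n$, rejecting when $\Phi$ exceeds a suitable multiple of $\lambda\sqrt{Jt}$ proves both claims. □
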